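# A Symmetry Analysis of Why Deep Masked Diffusion Models Escape the Reversal Curse, and When It Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model (MDM) trained on "$A$ is $B$" can often complete "$B$ is $[\mathbf M]$." Existing theory covers one attention layer and gives either the sign of one gradient step or convergence on a single fact. We prove a transfer theorem for RoPE Transformers of any depth, with all parameters trained together. After training for time $T$ on $n$ facts shown in one order only, the reverse loss equals the forward loss up to $Ce^{CT}(n^{-1/2}+M^{-1/2})$ at fixed logit scale. Here $M$ is the number of averaged residual units, and the second term disappears if the heads are initialized in mirror pairs. The constants do not depend on depth, width or vocabulary size. The cause is a hidden symmetry: reversing a corpus of pairs only renames its entities, and reversing a RoPE network only conjugates its queries and keys. We deduce that deep MDMs attain vanishing reverse loss, including on a task where every entity plays both roles, and that they must over-reverse on cyclic relations. The logarithmic time horizon is sharp. In an explicit model the symmetry breaks spontaneously at time $\Theta(\log n)$, and reverse accuracy falls from $1$ to at most $1/n$ while forward accuracy stays near $1$.

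## 1 Introduction

Autoregressive models (ARMs) trained on "$A$ is $B$" usually cannot recover $A$ from $B$ (Berglund et al., 2024). Masked diffusion models do much better (Kitouni et al., 2024; Nie et al., 2025). Jeon et al. (2026) observed that the masking objective does not explain this on its own. It trains the query "$[\mathbf M]$ is $B$," whereas the test asks "$B$ is $[\mathbf M]$."

Their explanation separates storage from routing. In one attention layer with rotary positional encoding (RoPE; Su et al., 2024), the two queries read the same stored weight through correlated attention scores. They leave open how the effect composes across layers, and when it produces invalid reversals.

Depth is a real obstacle, because from the second layer on the value vectors depend on position. Long training is another. Every forward-only update could teach the network that $A$-entities belong on the left, and a network that learns this may reject the right answer to a reverse query.

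We show that two symmetries prevent this for a long time. First, the mirror image of a RoPE head is another RoPE head, obtained by conjugating its query and key matrices. Second, the mirror image of the corpus $\{A_i\text{ is }B_i\}$ is the same corpus with $A_i$ and $B_i$ renamed. With randomly initialized embeddings, the network cannot tell this corpus from one in which a fair coin chose the order of each fact. The directional parts of the shared gradient then cancel across facts, while each fact's own parameters receive the same gradient from either order.

This leads to three results.

- **Transfer at any depth (Theorem 4.3).** Forward and reverse predictions agree along the nonlinear training trajectory, up to a time logarithmic in the size of the corpus and the network. The same bound forces over-reversal on cyclic relations (Corollary 4.4).
- **Vanishing reverse loss (Theorem 4.5).** From explicit initializations, gradient descent learns the unseen order. This holds even when co-occurrence does not determine the answer.
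- **A sharp horizon (Theorem 4.6).** A model can start with exactly symmetric heads, reverse every fact, and then acquire the reversal curse through further training.

## 2 Background and Related Work

### 2.1 Reversal in Autoregressive Models

Zhu et al. (2024) trace the curse to a weight asymmetry in bilinear and one-layer models: learning to predict $B$ from $A$ does not strengthen the weight from $B$ to $A$. Golovneva et al. (2024) repair this by adding reversed text. Ma et al. (2026) prove that adding identity statements suffices for a one-layer model with fixed attention. We borrow from them the idealization that inverse relation words have opposite embeddings.

### 2.2 Reversal in Masked Diffusion Models

The closest work is Jeon et al. (2026). For one layer, they prove that a forward step on the shared storage column lowers the reverse loss to first order. They also prove convergence in a reduced model with a single evidence token. Empirically, reversal requires the first entity to be a prediction target (Coda-Forno et al., 2026). It degrades for multi-token names (He et al., 2026) and largely disappears under block-causal attention when a fact spans two blocks (Zheng et al., 2026). We know of no earlier transfer guarantee for trained multi-layer MDMs.

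### 2.3 Symmetry in Training Dynamics

Gradient descent preserves a symmetry shared by the data and the initialization. This is known for wide shallow networks (Hajjar and Chizat, 2023; Maass and Fontbona, 2024) and for ensembles trained with augmentation (Gerken and Kessel, 2024; Nordenfors and Flinth, 2024). We use this principle for a reference run. It does not apply directly to the actual run, where no fact need appear in both orders and an entity's parameters may be trained on a single sentence.

Our residual scaling, and the idea that depth averages over units as width does, come from Chizat (2025). Stability of gradient steps from a lower Hessian bound follows Hardt et al. (2016) and Richards and Rabbat (2021).

## 3 Deep Setup: The Mirror Map

**Sentences and mirrors.** Let $\mathcal V$ be a set of $N$ maskable tokens. A sentence has length at most $L$ and contains at least one of them. It may also contain *context words*, which are never masked and have fixed embeddings in $\mathbb R^d$. Context words are paired with inverses, $r\leftrightarrow\bar r$. For example, "is" is its own inverse, and "parent-of" is paired with "child-of." The *mirror* of a sentence reverses its order and inverts its context words.

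We assume $e_{\bar r}=Je_r$ for an orthogonal matrix $J$ with $J^2=I$. Trainable embeddings and unembeddings lie in the range of $P=(I+J)/2$. In the basic case every word is its own inverse and $J=P=I$, so this is no restriction.

**Corpus and objective.** The corpus consists of $n$ groups of sentences and uses every token of $\mathcal V$. A *query* $q$ is drawn by choosing, uniformly and in turn, a group, a sentence, a positive number of masks, a set of that many maskable positions, and one position in the set. Write $\omega_q$ for its probability, $y_q$ for its target, and $\bar q$ for the mirrored query, which has the same target. Define

$$
\mathcal L_{\rm fwd}=-\sum_q\omega_q\log p_q(y_q),\qquad
\mathcal L_{\rm rev}=-\sum_q\omega_q\log p_{\bar q}(y_q).
$$

The first is the usual MDM likelihood bound per token, averaged over all denoising stages (Ou et al., 2025; Nie et al., 2025). The second is the same bound on the mirrored corpus. Only the first is trained. Let $\nu_a=\sum_{q:y_q=a}\omega_q$ be the frequency of token $a$, and set $\nu_{[\mathbf M]}=1$.

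**Deep MDM with RoPE.** The network has $D$ layers of $H$ units, and $M=DH$. The columns of $Z_0$ are the input embeddings, and

$$
Z_{\ell+1}=Z_\ell+\frac1M\sum_{m\in\text{layer }\ell}\varphi(Z_\ell;w_m),\qquad 0\le \ell<D.
$$

Write $\hat z=z/\sqrt{1+|z|^2}$ for RMS normalization and $R(\Delta)$ for the RoPE rotation. A unit is an attention head $w=(Q,K,V,O)$ or an MLP $w=(V,O)$:

$$
\varphi(Z;w)_i=\sum_j\operatorname{softmax}_j\big(\langle Q\hat z_i,R(j-i)K\hat z_j\rangle\big)\,OV\hat z_j
\qquad\text{or}\qquad
\varphi(Z;w)_i=O\,\mathrm{act}(V\hat z_i).
$$

The entrywise activation is $C^2$, vanishes at $0$, and has bounded first and second derivatives. GELU and SiLU qualify.

Let $z$ be the column of $Z_D$ at the queried position. The output feature is $h_q=P\hat z$, or $h_q=Pz$ if the final normalization is omitted. The prediction is

$$
p_q(a)\propto\exp\big(s\langle u_a,h_q\rangle+\beta_a\big),\qquad s\ge1 .
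$$

The bias is either *fixed* at $\beta_a=\log\nu_a$, or *fitted*, meaning that it minimizes $\mathcal L_{\rm fwd}$ given the other parameters.

**Training.** The parameter $\theta$ consists of the blocks $w_m$, $e_a$ and $u_a$. With $|\cdot|$ the Euclidean or Frobenius norm, put

$$
\|\theta\|^2=\frac1M\sum_m|w_m|^2+\sum_{a\in\mathcal V\cup\{[\mathbf M]\}}\nu_a|e_a|^2+\sum_{a\in\mathcal V}\nu_a|u_a|^2 .
$$

We run projected gradient descent in this norm:

$$
\theta_{k+1}=\Pi\big(\theta_k-(\eta/s)\nabla\mathcal L_{\rm fwd}(\theta_k)\big),\qquad T=\eta k .
$$

Thus units have learning rate $\eta M/s$ and token $a$ has learning rate $\eta/(s\nu_a)$. These rates allow every block to move by order one in time $T=1$.

The map $\Pi$ projects each block onto a closed convex set. By default, this set bounds all vector norms and operator norms by a constant $\Lambda\ge1$, which also bounds the context embeddings. Smaller sets are allowed, and a single point freezes a block. We regard a block's set as part of its initialization.

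Throughout, $C$ and $c$ denote positive constants that depend only on $\Lambda$, $L$ and the activation. With the fixed bias they may also depend on $s$. With the fitted bias they do not.

**The mirror of a unit.** Let $\Gamma=\operatorname{diag}(1,-1,1,-1,\dots)$, which conjugates each RoPE plane. Define

$$
\bar w=(\Gamma QJ,\ \Gamma KJ,\ VJ,\ JO)\ \text{ for a head},\qquad \bar w=(VJ,\ JO)\ \text{ for an MLP}.
$$

Mirroring a unit also mirrors its constraint set. Let $\mathcal J$ reverse the columns of a matrix and multiply each by $J$.

**Lemma 3.1 (Mirror Identity).** *Every unit satisfies $\varphi(\mathcal JZ;\bar w)=\mathcal J\varphi(Z;w)$.*

We call a network *symmetric* if $w\mapsto\bar w$ permutes the units of each layer. Its individual heads may still be strongly directional. Lemma 3.1 needs full attention. Its use below also needs position-free input embeddings, so generic additive absolute encodings are excluded.

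## 4 Theoretical Results: Storage, Transfer, and Symmetry Breaking

We first show that a symmetric network stores a fact in the same way from either order. We then show that training on one order keeps the network nearly symmetric, and derive the resulting reverse loss. Finally, we show that this protection can end. Proofs are in App. A.

### 4.1 Storage: Forward and Reverse Gradients Coincide

**Proposition 4.1 (Exact Storage Alignment).** *In a symmetric network of any depth, $h_q=h_{\bar q}$ for every query. The losses of $q$ and $\bar q$ have identical gradients with respect to every trainable embedding and unembedding.*

This is a deep counterpart of the storage alignment of Jeon et al. (2026), with equality in place of a positive inner product. The gradients with respect to the *units* generally differ by order one. A forward step therefore destroys exact symmetry, and the main task is to bound the accumulated damage.

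### 4.2 Transfer: Training on One Order Teaches Both

**Assumption 4.2 (Initialization without a Preferred Direction).** One of the following holds.

- **(I)** The law of the initialization is unchanged when any one unit is replaced by its mirror. Put $\delta=(1/n+s^2/M)^{1/2}$.
- **(S)** The initial network is symmetric. Put $\delta=n^{-1/2}$.

For $J=I$, case (I) holds when the query and key entries are symmetric about zero and drawn independently of each other and of the remaining weights. Those remaining weights are arbitrary. Case (S) holds when heads are initialized in mirror pairs, or when every second row of $Q$ and $K$ starts at zero. No weights are tied during training.

**Theorem 4.3 (Reverse Transfer at Any Depth).** *Let Assumption 4.2 hold and let $\eta\le1/(Cs)$. Suppose the corpus is of one of two kinds.*

*(a) **Random order.** Starting from any fixed corpus, each group is replaced by its mirror with probability $1/2$, independently of the other groups and of the initialization.*

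*(b) **Forward only.** The corpus is fixed. Each group turns into its mirror under some permutation of the maskable tokens that occur in no other group. The law of the initialization is invariant under each of these renamings.*

*Then at every step,*

$$
\mathbb E\sum_q\omega_q|h_q-h_{\bar q}|^2\le Ce^{CT}\delta^2,
\qquad
\mathbb E\,|\mathcal L_{\rm rev}-\mathcal L_{\rm fwd}|\le Cs\,e^{CT}\delta .
$$

*Moreover, for $\gamma>0$, consider the queries $q$ that are answered with logit margin at least $s\gamma$ while greedy decoding fails on $\bar q$. Their expected total weight is at most $Ce^{CT}\delta^2/\gamma^2$.*

Case (b) covers the standard task "$A_i$ is $B_i$" with i.i.d. entity embeddings and unembeddings, and no reversed sentence at all. It also covers the synthetic corpus of Jeon et al. (2026), where a group contains all forward placements of one pair. Case (a) allows arbitrary knowledge bases, with shared entities, many relations and unequal frequencies.

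Under (I), the rate depends on the total number $DH$ of units, so depth helps even with one head per layer. With the fitted bias, the exponent does not involve $s$. This matters because confident prediction among $N$ entities needs $s$ at least of order $\log N$, where a factor $e^{CsT}$ would make the bound useless.

The symmetry takes no account of whether a reversal is valid.

**Corollary 4.4 (Forced Over-Reversal).** *Let group $i$ consist of "$A_i$ beats $B_i$," "$B_i$ beats $C_i$" and "$C_i$ beats $A_i$," with "beats" treated as its own inverse. Let the entities be initialized exchangeably, let Assumption 4.2 hold, and let $\eta\le1/(Cs)$. Then on the one-mask training queries, the expected average probability of the correct answer is at most $\frac12+Cse^{CT}\delta$.*

Within the time window of Theorem 4.3, no depth lets this model separate winners from losers, even on its training data.

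### 4.3 Retrieval: The Reverse Loss Vanishes

Theorem 4.3 transfers whatever the model learns in the trained order. We now combine it with a convergence argument, for two tasks with one sentence per group.

- **Pairs.** Here $N=2n$, and the corpus is "$A_i$ is $B_i$," in forward order only.
- **Inverse words.** Here $N=n$, and $\pi$ is a permutation of $\mathcal V$ with no cycle of length one or two. A fair coin presents each fact as either "$a\ r\ \pi(a)$" or "$\pi(a)\ \bar r\ a$," never both. We take $e_{\bar r}=-e_r$.

In the second task every entity has two partners, so co-occurrence does not determine the answer.

We use the initialization in App. A.5, which has random embeddings, zero unembeddings and copying heads. It does not depend on the facts. Let $\mathcal L^1_{\rm fwd}$ and $\mathcal L^1_{\rm rev}$ be the average losses on queries with exactly one mask.

**Theorem 4.5 (End-to-End Reversal).** *Use the fitted bias, and let $s,d\ge C\log N$ and $\eta\le1/(Cs)$. For either task, every depth, and every step with $T\ge1$,*

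$$
\mathbb E\big[\mathcal L^1_{\rm fwd}+\mathcal L^1_{\rm rev}\big]\le C(\log N)^{3/2}\big(s^{-1/2}+d^{-1/2}\big)+Cse^{CT}\delta .
$$

For example, take $s$ and $d$ of order $\log^4N$, with either (S), or (I) and $M\ge n$. Then the reverse loss tends to zero uniformly over $1\le T\le c\log n$. Chance level is $\log N$.

### 4.4 Symmetry Breaking: The Curse Returns

On the Pairs corpus, a model can lower its training loss by learning which entities appear on the left. This requires two things: a feature that reports the side of the mask, and an entity tag that reports the role. Each receives a gradient proportional to the other, so a small imbalance can grow exponentially.

**Theorem 4.6 (Late Onset of the Reversal Curse).** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large $n$, there is a one-layer, two-head RoPE MDM on the Pairs corpus that satisfies (S) and (b), with $s=1$ and $\Lambda$ independent of $n$. For every $\eta\le1$, its greedy accuracies on one-mask queries are as follows.*

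| Training time | Forward accuracy | Reverse accuracy |
|---|---|---|
| $1\le T\le c\log n$ | $1$ | $1$ |
| $T\ge C\log n$ | at least $1-1/n$ | at most $1/n$ |

In particular, the factor $e^{CT}$ in Theorem 4.3 cannot be replaced by $e^{o(T)}$. The stored evidence for every fact survives in this example. Reverse retrieval fails because the learned role tags outweigh it.

## 5 Limitations

The results concern full-batch projected gradient descent with scaled learning rates, and we report no experiments. Case (I) relies on averaging the residual units. If their value matrices are also centered and independent, a large network may learn little in either order within the time window. Case (S) applies to networks of any size, and it covers unscaled residual branches if $\Lambda$ may depend on that size.

Case (b) needs exchangeable entities, which pretrained embeddings need not provide. The mirror reverses the tokens inside a name, so the results are suited to single-token entities. The relation $e_{\bar r}=Je_r$ is assumed rather than learned. The fitting argument for Theorem 4.5 uses an early phase in which features move little, although Theorem 4.3 has no such restriction. Theorem 4.6 uses one model with some weights frozen, and it does not show that every MDM eventually fails.

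## 6 Conclusion

We proved that deep RoPE MDMs transfer facts to the unseen order when training is given no direction to prefer. Conjugation makes the architecture closed under mirroring, and random embeddings conceal the direction of a forward-only corpus. The same mechanism yields valid reversal on pairs and over-reversal on cycles. It is guaranteed for a logarithmic time, and in general no longer, because the model may then discover the entities' roles and lose access to facts that it still stores.

## References

- L. Berglund et al. The reversal curse: LLMs trained on "A is B" fail to learn "B is A". ICLR, 2024.
- L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.
- J. Coda-Forno, J. X. Wang, A. Chaudhry. The illusion of latent generalization: Bi-directionality and the reversal curse. arXiv:2604.04943, 2026.
- J. E. Gerken, P. Kessel. Emergent equivariance in deep ensembles. ICML, 2024.
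- O. Golovneva, Z. Allen-Zhu, J. Weston, S. Sukhbaatar. Reverse training to nurse the reversal curse. COLM, 2024.
- K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. Electronic Research Archive, 2023.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- S. He et al. DiffER: Diffusion entity-relation modeling for reversal curse in diffusion large language models. arXiv:2601.07347, 2026.
- M. Jeon, S. Shin, B. Kim, K. Lee, A. No. A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133, 2026.
- O. Kitouni et al. The factorization curse: Which tokens you predict underlie the reversal curse and more. NeurIPS, 2024.
- X. Ma, Y. Huang, H. Zhu, S. Sojoudi. Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470, 2026.
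- J. Maass, J. Fontbona. Symmetries in overparametrized neural networks: A mean-field view. NeurIPS, 2024.
- S. Nie et al. Large language diffusion models. NeurIPS, 2025.
- O. Nordenfors, A. Flinth. Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452, 2024.
- J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025.
- D. Richards, M. Rabbat. Learning with gradient descent and weakly convex losses. AISTATS, 2021.
- J. Su et al. RoFormer: Enhanced Transformer with rotary position embedding. Neurocomputing, 2024.
- Z. Zheng, C. Zhang, S. Yu, T. Zhao. The block boundary curse: How block diffusion language models bring back the reversal curse. arXiv:2612.13531, 2026.
- H. Zhu et al. Towards a theoretical understanding of the "reversal curse" via training dynamics. NeurIPS, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

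## A Proofs for the Theoretical Results

### A.1 Proof of Lemma 3.1 and Proposition 4.1

Let $i'$ be the mirror position of $i$. Normalization commutes with $J$, and $\Gamma R(\Delta)\Gamma=R(-\Delta)$. Hence the score of the head $\bar w$ on $\mathcal JZ$, from position $i$ to position $j$, is

$$
\langle\Gamma Q\hat z_{i'},R(j-i)\Gamma K\hat z_{j'}\rangle=\langle Q\hat z_{i'},R(j'-i')K\hat z_{j'}\rangle .
$$

Its value at position $j$ is $JOV\hat z_{j'}$. This proves the lemma for heads, and the MLP case is immediate.

The input matrix of $\bar q$ is $\mathcal J$ applied to that of $q$. By induction over layers, the network with all units mirrored has states $\mathcal JZ_\ell$ on $\bar q$. Since $PJ=P$,

$$
h_{\bar q}(\text{all units mirrored})=h_q(\text{original units}). \tag{1}
$$

For a symmetric network, mirroring only permutes units within layers, so $h_{\bar q}=h_q$. This holds for all values of the trainable embeddings. The two losses are therefore the same function of the embeddings, unembeddings and bias. ∎

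### A.2 Regularity of the Training Map

Write $F=\mathcal L_{\rm fwd}/s$, and let $x^j$ be the input token at position $j$ of a query. The target position is uniform among the at most $L$ maskable positions of its sentence. Hence

$$
\sum_q\omega_q\,\#\{j:x^j=a\}\le L\nu_a . \tag{2}
$$

For a direction $\dot\theta$, put $|\dot\theta|_q^2=M^{-1}\sum_m|\dot w_m|^2+\sum_j|\dot e_{x^j}|^2$, with $\dot e=0$ for context words. Then $|\dot\theta|_{\bar q}=|\dot\theta|_q$, and (2) gives $\sum_q\omega_q|\dot\theta|_q^2\le L\|\dot\theta\|^2$.

**Lemma A.1 (Network).** *At every feasible $\theta$, the feature and its first two derivatives along $\dot\theta$ satisfy*

$$
|h_q|\le C,\qquad |\dot h_q|\le C|\dot\theta|_q,\qquad |\ddot h_q|\le C|\dot\theta|_q^2 .
$$

*Proof.* Each $\varphi$ and its first two derivatives in $(Z,w)$ are bounded by $C$. This follows from the chain rule and four dimension-free facts:

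- normalization and its first two derivatives are bounded;
- $|Wv|\le\Lambda|v|$ and $|\dot Wv|\le|\dot W||v|$ for every weight matrix $W$;
- the attention softmax has at most $L$ entries;
- the entrywise product of $v$ and $v'$ has norm at most $|v||v'|$.

Hence $|Z_\ell|\le C$. With sums over the units of layer $\ell$,

$$
|\dot Z_{\ell+1}|\le\Big(1+\frac CD\Big)|\dot Z_\ell|+\frac CM\sum_m|\dot w_m|,
$$

$$
|\ddot Z_{\ell+1}|\le\Big(1+\frac CD\Big)|\ddot Z_\ell|+\frac CM\sum_m\big(|\dot Z_\ell|^2+|\dot w_m|^2\big).
$$

Iterate, using $\ddot Z_0=0$, $(1+C/D)^D\le e^C$ and Cauchy–Schwarz. ∎

Write $F(\theta)=\Phi(U,\mathbf h(\theta))$, where $U=(u_a)$ and $\mathbf h=(h_q)$. Use the norms $\|U\|^2=\sum_a\nu_a|u_a|^2$ and $\|\mathbf h\|^2=\sum_q\omega_q|h_q|^2$.

**Lemma A.2 (Readout).** *The function $\Phi$ is smooth, and it is convex in $U$. Its gradients in these norms are*

$$
r_q:=\nabla_{h_q}\Phi=\sum_ap_q(a)u_a-u_{y_q},\qquad
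\nabla_{u_a}\Phi=\frac1{\nu_a}\sum_q\omega_q\big(p_q(a)-\mathbf 1_{y_q=a}\big)h_q .
$$

*Where $|u_a|\le\Lambda$ and $|h_q|\le C$, these vectors have norm at most $C$, and the Hessian of $\Phi$ has spectrum in $[-C,Cs]$.*

*Proof.* We first claim that

$$
\sum_q\omega_qp_q(a)\le C\nu_a . \tag{3}
$$

With the fixed bias, this follows from $p_q(a)\le e^{Cs}\nu_a$.

With the fitted bias, the loss is coercive in $\beta$ modulo additive constants, because every $\nu_a$ is positive. Its Hessian on that quotient is positive definite. The minimizer is therefore unique modulo constants, and it is smooth by the implicit function theorem. Its first-order condition is $\sum_q\omega_qp_q(a)=\nu_a$, which gives (3).

The gradient formulas follow by differentiation, using the envelope theorem for the fitted bias. Their bounds follow from (3).

The loss is jointly convex in the bias and the scores $\langle u_a,h_q\rangle$. Minimizing over the bias preserves convexity in the scores and replaces their Hessian by a Schur complement, which is no larger. In both cases, therefore,

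$$
\ddot\Phi=\mathcal H+2\sum_q\omega_q\sum_a\big(p_q(a)-\mathbf 1_{y_q=a}\big)\langle\dot u_a,\dot h_q\rangle,
$$

where

$$
0\le\mathcal H\le s\sum_q\omega_q\sum_ap_q(a)\big(\langle\dot u_a,h_q\rangle+\langle u_a,\dot h_q\rangle\big)^2 .
$$

By (3), $\mathcal H\le Cs(\|\dot U\|^2+\|\dot{\mathbf h}\|^2)$. By (3) and Cauchy–Schwarz, the other term has absolute value at most $C\|\dot U\|\|\dot{\mathbf h}\|$. ∎

**Lemma A.3 (One Step).** *If $\eta\le1/(Cs)$, the training map $\theta\mapsto\theta^+$ is $(1+C\eta)$-Lipschitz on the feasible set, and*

$$
F(\theta^+)\le F(\theta)-\|\theta^+-\theta\|^2/(2\eta).
$$

*Proof.* The second derivative of $F$ along $\dot\theta$ is the Hessian of $\Phi$ evaluated on $(\dot U,\dot{\mathbf h})$, plus $\sum_q\omega_q\langle r_q,\ddot h_q\rangle$. By Lemmas A.1 and A.2, the Hessian of $F$ has spectrum in $[-C,Cs]$. Thus $I-\eta\nabla^2F$ has norm at most $1+C\eta$. The feasible set is convex and $\Pi$ is nonexpansive, which gives the first claim.

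The projection satisfies $\langle\nabla F,\theta^+-\theta\rangle\le-\|\theta^+-\theta\|^2/\eta$. Taylor's theorem and the upper Hessian bound give the second claim. ∎

We also record the backpropagation formulas. For a query $q$, let $G_\ell^q$ be the gradient of $\langle r_q,h_q\rangle$ with respect to $Z_\ell^q$, holding $r_q$ fixed. Then

$$
G^q_\ell=G^q_{\ell+1}+\frac1M\sum_{m\in\text{layer }\ell}\partial_Z\varphi(Z^q_\ell;w_m)^\top G^q_{\ell+1},\qquad |G_\ell^q|\le C . \tag{4}
$$

For a unit $m$ in layer $\ell$ and a token $a$,

$$
\nabla_{w_m}F=\sum_q\omega_q\,\partial_w\varphi(Z_\ell^q;w_m)^\top G^q_{\ell+1},\qquad
\nabla_{e_a}F=\frac1{\nu_a}\sum_q\omega_q\sum_{j:x^j=a}P(G_0^q)_j . \tag{5}
$$

By (2) and Lemma A.2, every block of $\nabla F$ has norm at most $C$.

### A.3 Proof of Theorem 4.3

We first treat case (a). Let $q$ range over the queries of the fixed corpus. Let $\varepsilon_i=\pm1$ be the coin of group $i$, and let $q^\varepsilon\in\{q,\bar q\}$ be the version that is trained.

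Under (I), we may generate the initialization by drawing a base copy and then mirroring unit $m$ when $\xi_m=-1$, for independent fair signs $\xi_m$. Under (S), set every $\xi_m=1$. Condition on the base copy, and write $\|X\|_2$ for the root mean square of $X$ over $(\varepsilon,\xi)$.

**Step 1: a reference run.** Replace each base unit by the two units $w_m^+=w_m$ and $w_m^-=\bar w_m$. Train this network of $2M$ units, by the same algorithm, on the corpus that contains every group and its mirror. Mark its quantities with a star. This run depends on neither $\varepsilon$ nor $\xi$.

Consider the map $(w_m^+,w_m^-)\mapsto(\overline{w_m^-},\overline{w_m^+})$, applied to all pairs and fixing the token blocks. It is a linear isometry that preserves the feasible set. By (1), it also preserves the two-order loss. It therefore commutes with the training map. Since it fixes the initial point, $w_m^-=\overline{w_m^+}$ at every step.

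By Proposition 4.1, $h_q^*=h_{\bar q}^*$. Hence the reference bias, probabilities, vectors $r_q^*$ and unembedding gradient are those of $\Phi$ at $(U^*,\mathbf h^*)$, whichever orders are chosen. Lemma 3.1 holds for arbitrary input matrices, so differentiating with respect to $Z_0$ gives

$$
G_0^{*\bar q}=\mathcal JG_0^{*q}. \tag{6}
$$

**Step 2: a shadow of the reference.** Let $\tilde\theta_k$ be the $M$-unit network with the reference token blocks and the units $\tilde w_m=w_m^{\xi_m}$ at step $k$. Then $\tilde\theta_0=\theta_0$. Projection acts blockwise, so

$$
\tilde\theta_{k+1}=\Pi(\tilde\theta_k-\eta g_k^*),
$$

where $g_k^*$ consists of the corresponding blocks of the reference gradient. We claim that

$$
\big\|\nabla F(\tilde\theta_k)-g_k^*\big\|_2\le C\delta . \tag{7}
$$

Fix $k$. Define $\hat g$ by (5), on the queries $q^\varepsilon$ and the units $\tilde w_m$, but with the reference values $Z^*$ and $G^*$. Give it the reference unembedding gradient. We compare both terms of (7) with $\hat g$.

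**Step 3: the error from seeing one order.** The unembedding blocks of $\hat g$ and $g_k^*$ agree by definition. The embedding blocks agree exactly, by (6) and $PJ=P$.

For a unit in layer $\ell$, put $X_m(q)=\partial_w\varphi(Z_\ell^{*q};\tilde w_m)^\top G^{*q}_{\ell+1}$. Its block of $\hat g-g_k^*$ is

$$
\sum_{i=1}^n\varepsilon_i\sum_{q\in\text{group }i}\omega_q\,\frac{X_m(q)-X_m(\bar q)}2 .
$$

Each inner sum has norm at most $C/n$ and does not depend on $\varepsilon$. Orthogonality of the signs gives $\|\hat g-g_k^*\|_2\le Cn^{-1/2}$.

**Step 4: the error from keeping half of the units.** Under (S), the reference contains two copies of each initial unit, and identical units in a layer receive identical updates. The shadow and the reference then have the same layer maps. Thus $\nabla F(\tilde\theta_k)=\hat g$, and (7) follows.

Under (I), put $\psi_m=\frac12[\varphi(\cdot\,;w_m^+)-\varphi(\cdot\,;w_m^-)]$. On any query, the shadow states satisfy

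$$
Z_\ell-Z_\ell^*=\frac1M\sum_{j<\ell}\ \sum_{m\in\text{layer }j}\Big(\varphi(Z_j;\tilde w_m)-\varphi(Z_j^*;\tilde w_m)+\xi_m\psi_m(Z_j^*)\Big).
$$

The matrices $\psi_m(Z_j^*)$ are bounded and do not depend on $\xi$. Therefore

$$
\|Z_\ell-Z_\ell^*\|_2\le\frac CD\sum_{j<\ell}\|Z_j-Z_j^*\|_2+CM^{-1/2},
$$

and the discrete Grönwall inequality gives

$$
\|Z_\ell-Z_\ell^*\|_2\le CM^{-1/2}. \tag{8}
$$

By Lemma A.2, $\nabla\Phi$ is $Cs$-Lipschitz. With $r_q$ evaluated at the shadow on the trained queries, it follows that

$$
\mathbb E\sum_q\omega_q|r_q-r_q^*|^2+\mathbb E\big\|\nabla_UF(\tilde\theta_k)-\hat g_U\big\|^2\le Cs^2/M . \tag{9}
$$

The backward pass has the same structure. By (4), $G_\ell-G_\ell^*$ equals $G_D-G_D^*$ plus

$$
\frac1M\sum_{j\ge\ell}\ \sum_{m\in\text{layer }j}\Big(\partial_Z\varphi(Z_j;\tilde w_m)^\top G_{j+1}-\partial_Z\varphi(Z_j^*;\tilde w_m)^\top G^*_{j+1}+\xi_m\,\partial_Z\psi_m(Z_j^*)^\top G^*_{j+1}\Big).
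$$

The coefficients of the signs are again bounded and independent of $\xi$. Also $|G_D-G_D^*|\le C(|r_q-r_q^*|+|Z_D-Z_D^*|)$. Using (8) and Grönwall's inequality backwards in $\ell$,

$$
\|G_\ell-G_\ell^*\|_2\le C\big(M^{-1/2}+\|r_q-r_q^*\|_2\big). \tag{10}
$$

Now substitute into (5). By Jensen's inequality, the squared error in each unit block is at most

$$
C\sum_q\omega_q\big(|Z_\ell-Z_\ell^*|^2+|G_{\ell+1}-G_{\ell+1}^*|^2\big).
$$

By (2) and Cauchy–Schwarz, the $\nu$-weighted sum of squared errors in the embedding blocks is at most $L\sum_q\omega_q|G_0-G_0^*|^2$. Equations (8)–(10) give $\|\nabla F(\tilde\theta_k)-\hat g\|_2\le CsM^{-1/2}$, which proves (7).

**Step 5: accumulating the errors.** Let $d_k=\|\theta_k-\tilde\theta_k\|_2$. Lemma A.3 and (7) give

$$
d_{k+1}\le(1+C\eta)d_k+C\eta\delta,\qquad d_0=0 .
$$

Hence $d_k\le Ce^{CT}\delta$. Lemma A.1 compares the actual features with the shadow features. Equation (8) compares the shadow features with the reference features, and under (S) these are equal. Thus

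$$
\mathbb E\sum_q\omega_q\big(|h_q(\theta_k)-h_q^*|^2+|h_{\bar q}(\theta_k)-h_{\bar q}^*|^2\big)\le Ce^{CT}\delta^2 .
$$

Since $h_q^*=h_{\bar q}^*$, the feature bound follows in case (a).

**Step 6: forward-only corpora.** In case (b), fix any sign vector $\varepsilon$ and apply the renamings of the groups with $\varepsilon_i=-1$. They have disjoint supports. Together they turn the forward corpus into the corpus with orders $\varepsilon$, and they preserve the law of the initialization.

Training commutes with renaming, and $\sum_q\omega_q|h_q-h_{\bar q}|^2$ does not depend on token names. Its expectation is therefore the same for every $\varepsilon$. In particular, its expectation on the forward corpus equals its average over $\varepsilon$, which case (a) bounds.

**Step 7: loss and accuracy.** The two orders use the same bias. Each logit therefore changes by at most $s\Lambda|h_q-h_{\bar q}|$, so

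$$
|\log p_q(a)-\log p_{\bar q}(a)|\le2s\Lambda|h_q-h_{\bar q}| . \tag{11}
$$

Cauchy–Schwarz gives the loss bound. Losing a margin of $s\gamma$ requires $|h_q-h_{\bar q}|\ge\gamma/(2\Lambda)$, so Markov's inequality gives the last claim. ∎

### A.4 Proof of Corollary 4.4

Exchanging $B_i$ and $C_i$ turns group $i$ into its mirror, so case (b) applies. The query $q=$ "$[\mathbf M]$ beats $B_i$" has target $A_i$. The input of $\bar q$ is also a training input, with target $C_i$. By (11),

$$
p_q(A_i)+p_{\bar q}(C_i)\le1+|p_{\bar q}(C_i)-p_q(C_i)|\le1+2s\Lambda|h_q-h_{\bar q}| .
$$

The one-mask training queries split into such pairs. Average over them and apply Theorem 4.3. ∎

### A.5 Proof of Theorem 4.5

**Initialization.** For Pairs take $J=I$. For Inverse words, let $e_r$ be a unit vector and take $J=I-2e_re_r^\top$. In both cases, choose orthogonal subspaces $S_1,S_2$ of the range of $P$, each of dimension $\lfloor(d-1)/2\rfloor$. Let $W$ map $S_1$ isometrically onto $S_2$ and vanish on $S_1^\perp$.

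Draw the embeddings of the entities, the mask and "is" independently and uniformly from the unit sphere of $S_1$. Set $U=0$ and use the default constraint sets. At least half of the units are heads. Each MLP starts with $O=0$ and $V=VP$.

- For Pairs, every head has $V=W$ and $O=I$. The remaining weights are independent of the embeddings and are otherwise arbitrary, subject to Assumption 4.2.
- For Inverse words, let $g_1,g_2$ be the coordinate vectors of a RoPE plane with frequency $1$. The heads of each layer come in pairs
$$(Q,K,V,O)=\big(g_1e_{[\mathbf M]}^\top,\ \pm g_2e_r^\top,\ W,\ \pm P\big),$$
with matching signs. Every unit is its own mirror, so (S) holds.

Theorem 4.3 applies to the first task through (b) and to the second through (a).

**Initial features.** By concentration on the sphere and a union bound, with probability at least $1-1/N$ all distinct random embeddings have inner products at most $\zeta=C\sqrt{\log N/d}$ in absolute value. Work on this event.

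Initially the units write only into $S_2$, and the total written to any column has norm at most $1$. All normalization factors therefore lie in $[1/\sqrt3,1]$. The $S_2$-component of $h_q$ has the form $\sum_j\alpha_jWe_{x^j}$ with $|\alpha_j|\le1$.

For Pairs, every attention weight is at least $e^{-2\Lambda^2}/3$. So every $\alpha_j$ is at least a constant $\gamma>0$. Put $v_a=We_{a'}$, where $a'$ is the partner of $a$.

For Inverse words, let $\Delta=\pm1$ be the offset from the mask to the relation word. Let $\sigma=1$ for $r$ and $\sigma=-1$ for $\bar r$. The two heads of a pair give the relation word the scores $\mp\sigma\Delta x$, where $x\ge(\sin1)/3$, and give the other positions the score $0$. The pair's net attention weight on the visible entity $b$ is

$$
\frac1{2+e^{-\sigma\Delta x}}-\frac1{2+e^{\sigma\Delta x}} .
$$

The target is $\pi^{-1}(b)$ when $\sigma\Delta=1$, and it is $\pi(b)$ otherwise. The coefficient of $We_b$ is thus at least a constant $\gamma>0$ in the first case and at most $-\gamma$ in the second. Put $v_a=W(e_{\pi(a)}-e_{\pi^{-1}(a)})$.

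The vectors $v_a$ are defined from the initial embeddings and have norm at most $2$. In both tasks, using $\pi(b)\ne\pi^{-1}(b)$ for the second,

$$
\begin{aligned}
\langle v_{y_q}-v_a,h_q\rangle&\ge\gamma-C\zeta &&\text{for one-mask queries and } a\ne y_q,\\
|\langle v_a,h_q\rangle|&\le C\zeta &&\text{for two-mask queries.}
\end{aligned} \tag{12}
$$

**Fitting the trained order.** Put $T_0=\sqrt{\log N/s}$ and $k_0=\lceil T_0/\eta\rceil$. The hypotheses make $\zeta$ and $T_0$ smaller than any prescribed constant, and they give $T_0\le\eta k_0\le2T_0\le1$.

Every block moves by at most $C\eta$ per step. Up to step $k_0$, the projection on $U$ is therefore inactive. By Lemma A.1, (12) continues to hold with $\zeta+T_0$ in place of $\zeta$.

Define a comparator $U^\circ$ by $u_a^\circ=\frac{4\log N}{\gamma s}v_a$. With zero bias, its loss is at most $1/N$ on one-mask queries. On two-mask queries it is at most $\log N+C(\zeta+T_0)\log N$. Each kind has total weight $1/2$, and fitting the bias can only lower the loss. So for $k<k_0$,

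$$
s\,\Phi(U^\circ,\mathbf h(\theta_k))\le\tfrac12\log N+C(\zeta+T_0)\log N+1/N . \tag{13}
$$

We use the regret calculation of Zinkevich (2003). Convexity in $U$ and telescoping of $\|U_k-U^\circ\|^2$ give

$$
\sum_{k<k_0}\eta\big[F(\theta_k)-\Phi(U^\circ,\mathbf h(\theta_k))\big]\le\frac12\|U^\circ\|^2+\frac12\sum_{k<k_0}\|U_{k+1}-U_k\|^2 .
$$

The first term on the right is at most $CT_0^4$. By Lemma A.3, the second is at most $\eta F(\theta_0)=\eta T_0^2$. Divide by $\eta k_0\ge T_0$ and multiply by $s$. Since $sT_0^2=\log N$ and $s\eta\le1$, the result is at most $CT_0\log N$.

The training loss is nonincreasing by Lemma A.3. With (13), this gives for every $k\ge k_0$

$$
\mathcal L_{\rm fwd}(\theta_k)\le\tfrac12\log N+C(\zeta+T_0)\log N+1/N . \tag{14}
$$

Off the event above, we still have $\mathcal L_{\rm fwd}(\theta_k)\le\mathcal L_{\rm fwd}(\theta_0)=\log N$.

**Transfer.** Pool the two-mask queries of both orders. Given the input and the queried position, the target is then uniform on $\mathcal V$. The average forward and reverse losses on two-mask queries therefore sum to at least $2\log N$. Hence

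$$
\mathcal L^1_{\rm fwd}+\mathcal L^1_{\rm rev}\le2\big(\mathcal L_{\rm fwd}+\mathcal L_{\rm rev}-\log N\big)\le4\big(\mathcal L_{\rm fwd}-\tfrac12\log N\big)+2|\mathcal L_{\rm rev}-\mathcal L_{\rm fwd}| .
$$

Take expectations and apply (14) and Theorem 4.3. The leftover term $C(\log N)/N$ is at most $Cs\delta$. ∎

### A.6 Proof of Theorem 4.6

**The model.** Take $J=I$, $s=1$, the fixed bias, and no final normalization. Choose orthonormal vectors $f_0$, $f_*$, and $f_x$ for each token $x$, including the mask and "is." Assign the entity vectors in uniformly random order. Freeze $e_x=f_x+f_0$, so that $\hat e_x=e_x/\sqrt3$. Let $E$ be the span of the entity vectors $f_a$.

The first head is frozen. It has $Q=K=0$, and $OV$ is $6\sqrt3$ times the projection onto $E$. After the factor $1/M=1/2$, it adds $f_b$ to the masked position when entity $b$ is visible.

The second head uses a RoPE plane with coordinate vectors $g_1,g_2$ and frequency $1$:

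$$
Q=\sqrt3\,g_1f_0^\top,\qquad
K=\sqrt3\Big(\frac{\log2}{\cos1}g_1-\frac{2\kappa}{\sin1}g_2\Big)f_{\rm is}^\top,\qquad
OV=2\sqrt3\,f_*(2f_{\rm is}-f_0)^\top .
$$

Only $\kappa\in[-1,1]$ is trained, starting from $0$. Mirroring sends $\kappa$ to $-\kappa$, so (S) holds.

Let $\Delta=1$ for a query in the left slot and $\Delta=-1$ for the right slot. The second head gives "is" the score $\log2+2\kappa\Delta$ and the other positions the score $0$. It therefore adds $\Delta\rho f_*$, where $\rho=\tanh\kappa$.

The unembeddings are $u_a=Y_a+\tau_af_*$, with $Y_a$ in the unit ball of $E$ and $\tau_a\in[-3,3]$. They start at zero, except that $\tau_{A_1}=-\tau_{B_1}$ is a fair sign. The law of the initialization is invariant under each exchange $A_i\leftrightarrow B_i$, so (b) holds. Up to the constant bias, the logit of $a$ is

$$
Y_{a,b}+\Delta\rho\,\tau_a,\qquad Y_{a,b}=\langle Y_a,f_b\rangle, \tag{15}
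$$

where the first term is absent if no entity is visible. These logits lie in $[-4,4]$, so every probability lies in $[e^{-8}/N,\ e^8/N]$.

**Storage.** Let $a'$ be the partner of $a$, and let $p_b$ be the prediction on the training query in which $b$ is visible. That query has weight $1/(4n)$, and $\nu_a=1/(2n)$. The update is therefore

$$
Y_a\leftarrow\Pi\Big(Y_a+\frac\eta2\Big(f_{a'}-\sum_bp_b(a)f_b\Big)\Big).
$$

The projection only rescales. After the first step we thus always have $Y_{a,a'}>0$, and $Y_{a,b}\le0$ for $b\ne a'$. The sum over $b$ has norm at most $Cn^{-1/2}$, so nonexpansiveness of $\Pi$ gives

$$
\big|Y_a-\min(T/2,1)f_{a'}\big|\le CTn^{-1/2}. \tag{16}
$$

**Role tags.** Negating $\kappa$ and all $\tau_a$ changes no logit, so assume that $\tau_{A_1}$ starts at $1$. The loss and the initial point are invariant under permuting the pairs $2,\dots,n$. They are also invariant under exchanging every $A_i$ with $B_i$ while negating $\tau$. At all steps, therefore, $\tau_{A_i}=-\tau_{B_i}=:t_i$ and $t_2=\dots=t_n=:t$.

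Put

$$
\lambda_i^\pm=N\sum_{q:\Delta=\pm1}\omega_qp_q(A_i),\qquad \chi_i=1-\lambda_i^++\lambda_i^- .
$$

Differentiating the loss with logits (15) gives, for an absolute constant $\mu>0$,

$$
t_i\leftarrow\operatorname{clip}_{[-3,3]}(t_i+\eta\rho\chi_i),\qquad
\kappa\leftarrow\operatorname{clip}_{[-1,1]}\Big(\kappa+\eta\mu(1-\rho^2)\frac1n\sum_it_i\chi_i\Big). \tag{17}
$$

We need three estimates, valid for large $n$ and small absolute constants $c_1,c_2>0$.

1. We have $|\chi_i|\le C$ for all $i$, because $\lambda_i^\pm\in[e^{-8}/2,\ e^8/2]$.
2. We have $\chi_i\ge c_1$ for $i\ge2$. Indeed, left queries have total weight $1/2$, so symmetry gives $\lambda_i^+\le n/(n-1)$, while $\lambda_i^-\ge e^{-8}/2$.
3. We have $\chi_1\ge c_1$ whenever $|\kappa|\le c_2$ and $T\le n^{1/4}$. Indeed, by (16), every logit except that of the visible entity's partner is $O(|\kappa|+n^{-1/4})$. Hence $\lambda_1^\pm=\frac12+O(|\kappa|+n^{-1/4})$.

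**The early phase.** By (17) and estimate 1, the quantity $|t|+|\kappa|+3/n$ grows by a factor of at most $1+C\eta$ per step. For $T\le c\log n$ with $c$ small, it is at most $3n^{-1/2}$. If also $T\ge1$, then (15) and (16) show that the correct logit is at least $\frac12-o(1)$ and all others are $o(1)$. This holds for either sign of $\Delta$, so both accuracies equal $1$.

**The instability.** Let $k_1$ be the first step with $\kappa\ge c_2$. Before $k_1$, and while $T\le n^{1/4}$, every $\chi_i$ is at least $c_1$. By induction, all variables in (17) are nonnegative and nondecreasing, and $t_1\ge1$.

In each such step before the last, $\kappa$ gains at least $c\eta(t+1/n)$. Also $t$ gains at least $c\eta\kappa$, unless it reaches $3$. So $\kappa+t+1/n$ grows by a factor of at least $1+c\eta$ per step until $t=3$, after which $\kappa$ gains at least $c\eta$ per step. It follows that $\eta k_1\le C\log n$, which is less than $n^{1/4}$ for large $n$.

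At step $k_1$, estimate 1 and the monotonicity of $t$ give $c_2\le\kappa\le C\eta k_1(t+3/n)$. Hence $t\ge c/\log n$. Whenever this lower bound holds, and whatever the value of $t_1$,

$$
\frac1n\sum_it_i\chi_i\ge\frac{c_1t}2-\frac Cn\ge\frac{c_1t}4>0 .
$$

By induction, $t$ and $\kappa$ are nondecreasing at all later steps. Since $\kappa\ge c_2$, the tag $t$ reaches $3$ within constant time. Then $\kappa$ reaches $1$ within constant time, and both stay there.

**The late phase.** For $T\ge C\log n$ we have $t=3$ and $3\rho=3\tanh1>2$. Fix a pair $i\ge2$.

On either one-mask forward query for this pair, the target's logit exceeds $3\rho$. Every other logit is at most $3\rho$, by the signs of $Y$ and the bound $|\tau_a|\le3$. The answer is correct.

On either one-mask reverse query, the target's logit is at most $1-3\rho<-1$. An entity of the opposite role from any pair $j\ge2$ has logit at least $3\rho-1>1$. The answer is wrong.

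Only the first pair is unaccounted for, which gives the stated accuracies. ∎
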